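\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sustainable Throughput of Memoryless Exponential Backoff with Multi-Packet Reception under Delay-Moment Requirements: Large-Window Limits without Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Liew and Chen showed that an unsaturated network using exponential backoff with factor $r$ has finite mean delay exactly when the collision probability is below $1/r^2$, and finite delay jitter exactly when it is below $1/r^3$. Their analysis assumes that every transmission collides with the same constant probability. We remove this decoupling assumption for memoryless backoff with Poisson arrivals, and study the joint process of $N$ queues on a channel that can receive $M$ packets at once.

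Call a load $\Lambda$ sustainable if the $k$th delay moment is finite whenever each station has arrival rate at most $\Lambda/N$. For slots of equal length and for every $M\geq1$, $r>1$ and $k\geq1$, we determine the largest sustainable load as $N$ and the initial window both tend to infinity, optimized over their relative size. It is the maximum of the Poisson throughput curve over collision probabilities at most $r^{-(k+1)}$, and it is approached by an explicit window proportional to $N$. We prove that it grows strictly super-linearly in $M$. When idle and collision slots are shorter than success slots, the same formula is shown to be achievable if $r^{k+1}\geq3$, and to be exact for all sufficiently large $M$.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Summary of Contributions}
Under exponential backoff (EB), a packet that has collided $\ell$ times waits for a time of order $r^\ell$. Packet delay is therefore heavy tailed, and a network may carry its offered load while its mean delay is infinite. Zhang, Liew and Chen \cite{ZLC} quantified this effect for wireless LANs with multi-packet reception (MPR). Their main theorem states that an unsaturated station with collision probability $p_c$ has finite mean delay if and only if $p_c<r^{-2}$, and finite delay variance if and only if $p_c<r^{-3}$. They derived bounded-delay throughputs from these conditions. For large networks, they found numerically that these throughputs, optimized over $r$, grow super-linearly with the MPR capability $M$.

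That theorem concerns one queue facing a constant $p_c$. In a network, the collision probability depends on the states of all the other stations. Whether a moment is finite is decided by rare states with long queues and high backoff stages, so a mean-field limit over a finite time horizon cannot settle the question.

This paper analyzes the coupled network directly, for memoryless EB with Poisson arrivals. Let $P(x)$ be the probability that a Poisson variable of mean $x$ is at least $M$. Our contributions are as follows.

\begin{itemize}
\item For equal slot lengths and all $M\geq1$, $r>1$ and real $k\geq1$, the largest load that is sustainable with a finite $k$th delay moment is
\begin{equation}\label{eq:intro}
\max\bigl\{x(1-P(x)):\ P(x)\leq r^{-(k+1)}\bigr\}
\end{equation}
(Theorem \ref{thm:capacity}). Here a load $\Lambda$ must be supported for all station rates up to $\Lambda/N$. The number of stations $N$ and the initial window $W$ both tend to infinity, and $W$ is optimized. A window proportional to $N$ approaches \eqref{eq:intro}, and no other growth rate of $W$ does better.

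\item The quantity \eqref{eq:intro}, divided by $M$, is strictly increasing in $M$ and tends to one (Theorem \ref{thm:scaling}). This is a super-linear scaling law for the coupled network, valid for every backoff factor and every moment $k\geq1$.

\item With carrier sensing, where idle and collision slots are shorter, the analogue of \eqref{eq:intro} is achievable if $r^{k+1}\geq3$. This includes binary EB. It is then also an upper bound for $M=1$. For any fixed $r$, $k$ and slot lengths, it is exact once $M$ is large enough (Theorem \ref{thm:capacity}).

\item The main tool is a drift inequality that holds in \emph{every} state of a large network (Theorem \ref{thm:drift}). For an explicit range of ratios $N/W$, and for loads up to slightly above the saturation throughput, it bounds the long-run collision probability asymptotically by its decoupled saturation value.
\end{itemize}

\subsection{Related Work}
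The decoupling approach is associated with Bianchi \cite{Bianchi}. Within it, heavy-tailed access delay was studied in \cite{Yang,Sakurai}, queueing delay in \cite{LZC,ZLC}, and the choice of the initial window by Dai and Sun \cite{Dai}. Super-linear scaling without a delay requirement was proved by Zhang, Zheng and Liew \cite{ZZL}. The thresholds $r^{-2}$ and $r^{-3}$ and the throughput curve in \eqref{eq:intro} come from this literature. Our contribution is to prove that they govern the coupled network.

For coupled queues with a fixed initial window and $M=1$, H{\aa}stad, Leighton and Rogoff \cite{HLR} proved that binary EB is unstable at loads above $1/2$ when $N$ is large. Al-Ammal, Goldberg and MacKenzie \cite{AGM} proved stability at loads $O(N^{-3/4-\delta})$. A recent account of this line of work is given in \cite{GL}.

For windows proportional to $N$, Bordenave, McDonald and Prouti\`ere \cite{BMP1} proved global stability of the mean-field equations of binary EB when $N/W<\ln2$. Cho, Le Boudec and Jiang \cite{Cho} did so for finitely many stages and attempt probabilities at most $1/N$. Both results concern saturated stations and $M=1$. Large buffered networks with fixed attempt probabilities are treated in \cite{BMP2} and, with MPR, in \cite{Ashrafi}.

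Combes, Mathieu and Bonald \cite{CMB} recently related positive recurrence of saturated EB with $M=1$ to the collision probability seen by a station removed from the network. Our Theorem \ref{thm:necessary} uses the same idea for queues, MPR and higher moments. We are not aware of a published determination of the delay-constrained throughput \eqref{eq:intro} without decoupling.

\subsection{Assumptions}
We use the memoryless form of EB, as in \cite{LZC,BMP1,Cho,CMB}. Backoff times are thus geometric, whereas they are uniform in \cite{ZLC}. The network is fully connected, buffers are infinite, and there is neither a retry limit nor a maximum window. Idle and collision slots are no longer than success slots. No independence between the states of different stations is assumed.

\subsection{Organization}
Section II gives the model and the decoupled prediction. Section III states the drift inequality. Section IV derives sufficient and necessary conditions for finite delay moments, and Section V turns them into throughput results. Sections VI--VIII contain numerical values, a discussion of the remaining cases, and conclusions. Two proofs are deferred to the appendices.

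\section{Review of Exponential Backoff and the Decoupled Prediction}
\subsection{The coupled network}
Station $i$ receives packets according to an independent Poisson process of rate $\lambda_i$ and serves them in order of arrival. At the start of a slot it has queue length $q_i$ and backoff stage $\ell_i$, with $\ell_i=0$ if $q_i=0$. If $q_i>0$, it transmits with probability $1/(Wr^{\ell_i})$, where $W>1$ and $r>1$. These decisions are independent given the state.

If at most $M$ stations transmit, their packets depart at the end of the slot and their stages return to zero. Otherwise the stage of each transmitter increases by one. A success slot has length $1$, an idle slot has length $\sigma\in(0,1]$, and a collision slot has length $\kappa\in(0,1]$. The case $\sigma=\kappa=1$ is referred to as \emph{equal slots}.

The vector $(q_i,\ell_i)_{i\leq N}$ is a Markov chain, which we restrict to the states reachable from the empty state. It is irreducible and aperiodic, since the empty state can be reached from every state and has a self-loop. If $N\geq M+1$ and all rates are positive, then every configuration is reachable. Indeed, we can keep a packet at each station, let all stations collide repeatedly, reset each by a solitary success at a suitable moment, and finally adjust the queue lengths.

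When the chain is positive recurrent, $D_i$ denotes the stationary delay of a packet at station $i$, from arrival to departure.

\medskip
\noindent\textbf{Definition:} Let $k\geq1$ be real. A load $\Lambda$ is \emph{$k$-sustainable} if, for every choice of rates $0\leq\lambda_i\leq\Lambda/N$, the chain is positive recurrent and $\E[D_i^k]<\infty$ whenever $\lambda_i>0$. Let $\Lambda_k(N,W)$ be the supremum of such loads, and put
\[
\Lambda_k^*=\lim_{n\to\infty}\ \sup_{N\geq n,\ W\geq n}\Lambda_k(N,W).
\]
The cases $k=1$ and $k=2$ correspond to finite mean delay and finite delay jitter.

\subsection{The throughput curve}
Let $t(n)$ be the length of a slot with $n$ transmitters. For a Poisson variable $X$ of mean $x$, define
\[
P(x)=\Pr\{X\geq M\},\qquad L(x)=\E[t(X)],\qquad
S(x)=\frac{\E[X\one\{X\leq M\}]}{L(x)}=\frac{x(1-P(x))}{L(x)}.
\]
Let $\xi:[0,1)\to[0,\infty)$ be the inverse of $P$, and put
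\[
S_\pi=S(\xi(\pi)),\qquad C(\pi)=\max_{0\leq x\leq\xi(\pi)}S(x),\qquad
C_k=C\bigl(r^{-(k+1)}\bigr),\qquad S^*=\max_{x\geq0}S(x).
\]
For $\pi=r^{-2}$ and $\pi=r^{-3}$, the values $S_\pi$ are the large-$N$ forms of the boundary throughputs $S_{BBMD}$ and $S_{BBDJ}$ of \cite{ZLC}. For equal slots, $C_k$ is \eqref{eq:intro}.

A saturated station facing a constant collision probability $\pi<1/r$ is in stage $\ell$ with probability $m_\ell^*$ and transmits with probability $g_\pi/W$, where
\begin{equation}\label{eq:equilibrium}
m_\ell^*=(1-r\pi)(r\pi)^\ell,\qquad g_\pi=\frac{1-r\pi}{1-\pi}.
\end{equation}
The decoupled saturation fixed point of a large network is therefore $\pi$ when $N/W$ equals
\begin{equation}\label{eq:gamma}
\gamma(\pi)=\frac{\xi(\pi)}{g_\pi},\qquad\text{and then}\qquad
\frac{S_\pi L(\xi(\pi))}{\gamma(\pi)}=1-r\pi.
\end{equation}
We use \eqref{eq:equilibrium} and \eqref{eq:gamma} only as definitions and algebraic identities. The following facts are proved in Appendix B.

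\begin{lemma}\label{lem:curve}
\textup{(a)} The function $xP'(x)/P(x)$ is decreasing, and $p\,\xi(p)$ is convex.

\textup{(b)} There is $x^\circ\in(0,M]$ such that $xP'(x)\leq1-P(x)$ exactly when $x\leq x^\circ$. Thus $x(1-P(x))$ increases up to $x^\circ$ and decreases afterwards.

\textup{(c)} We have $S\leq M$, and $L(x)/x$ is nonincreasing. The function $L(\xi(p))$ is concave, with derivative at least $-\xi(p)/M$.

\textup{(d)} If $0\leq c\leq M$ and $(1-\sigma)c\leq1$, then $(1-p)\xi(p)-cL(\xi(p))$ is concave.
\end{lemma}

\section{System Operation Under Non-saturation Condition}
\subsection{State-dependent collision probability}
Suppose that $N\to\infty$ with $N/W\to\gamma\in(0,\infty)$, and that the total arrival rate stays bounded. Terms written $o(1)$ tend to zero uniformly over states and rates. Let $m_\ell$ be the fraction of stations that are backlogged and in stage $\ell$, and put
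\[
b=\sum_{\ell\geq0}m_\ell,\qquad g=\sum_{\ell\geq0}r^{-\ell}m_\ell,\qquad
h=\sum_{\ell\geq0}r^{-2\ell}m_\ell,\qquad p=P(\gamma g).
\]

A sum of independent Bernoulli variables, each of mean at most $1/W$, is within total variation distance $1/W$ of the Poisson law with the same mean \cite{BH}. Given the state, let $p_i$ be the probability that at least $M$ stations other than $i$ transmit, and let $\bar L$ be the mean slot length. It follows that
\begin{equation}\label{eq:poisson}
p_i=p+o(1),\qquad \bar L=L(\gamma g)+o(1).
\end{equation}
The probability that at least $M$ stations transmit in total is also $p+o(1)$. Note that $p$ is a function of the state and can lie anywhere between $0$ and $P(\gamma)$.

For a function $f$ of the state, write $f^+$ for its value after one slot, and define the scaled drift
\[
\D f=W\,\E[f^+-f\mid\text{state}].
\]

\subsection{A bound on the operating point}
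Call $\pi\in(0,r^{-2}]$ \emph{admissible} if $\xi(\pi)\leq x^\circ$ or $\pi\leq1/3$.

\begin{theorem}\label{thm:drift}
Let $\pi$ be admissible and let $N/W\to\gamma(\pi)$. There is $\eta>0$ with the following property. For each $\epsilon>0$ there is a bounded function $\Phi\geq0$ of the state such that
\begin{equation}\label{eq:drift}
\D\Phi\leq\pi-p+\epsilon
\end{equation}
in every state, for all sufficiently large $N$ and all rates $\lambda_i\leq(1+\eta)S_\pi/N$.
\end{theorem}

Appendix A contains the proof. Since $\Phi$ is bounded, summing \eqref{eq:drift} over time shows that the expected long-run average of $p$ is at most $\pi+\epsilon$ from any initial state.

\begin{remark}
The obvious bound $p\leq P(\gamma)$ cannot replace Theorem \ref{thm:drift}. For $M=4$, $r=2$ and $\pi=1/4$, we have $\gamma(\pi)\approx3.80$ and $P(\gamma(\pi))\approx0.53$. This exceeds $1/r$, so the obvious bound does not even give a finite mean access delay.
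\end{remark}

\section{Delay Analysis}
\subsection{Delay and queue length}
The first lemma is an instance of the distributional form of Little's law \cite{HN}.

\begin{lemma}\label{lem:little}
If the chain is positive recurrent and $\lambda_i>0$, then $\E[D_i^k]<\infty$ if and only if $\E[q_i^k]<\infty$ in stationarity.
\end{lemma}
\begin{IEEEproof}
While a packet is present at station $i$, later arrivals there change no transmission probability. Its delay is therefore independent of those arrivals. Given $D_i$, the number of packets it leaves behind is Poisson with mean $\lambda_iD_i$. This number has a finite $k$th moment exactly when $D_i$ does.

Arrivals at the station are Poisson and departures occur singly. Hence the number left behind has the law of the time-stationary queue length. Within a slot, the queue length differs from $q_i$ only by the arrivals in at most one time unit. Slot lengths lie in $[\min(\sigma,\kappa),1]$, so time averages and slot averages are finite together.
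\end{IEEEproof}

\subsection{A sufficient condition for finite delay moments}
\begin{theorem}\label{thm:sufficient}
Let $k\geq1$, let $\pi<r^{-(k+1)}$ be admissible, and let $N/W\to\gamma(\pi)$. Then every $\Lambda<S_\pi$ is $k$-sustainable for all sufficiently large $N$.
\end{theorem}
\begin{IEEEproof}
We use $\Phi$ to cancel the fluctuations of $p$, following the perturbed Lyapunov function method \cite{Kushner}. Write $\gamma=\gamma(\pi)$. Fix a station $i$, and put $v=r^{\ell_i}$ and $Y=q_i+v$.

Suppose first that $q_i>0$. The station transmits with probability $1/(Wv)$. A collision increases $Y$ by $(r-1)v$, and a success decreases it by $v$. Hence
\begin{equation}\label{eq:station}
\D Y=rp_i-1+W\lambda_i\bar L,\qquad
\D v^{k+1}\leq(r^{k+1}p_i-1)v^k+1.
\end{equation}
Let $c=r+(\Lambda/\gamma)(L\circ\xi)'(\pi)$. Since $\Lambda\leq M$ and $\xi(\pi)\leq\gamma$, Lemma \ref{lem:curve}(c) gives $c\geq r-1>0$. Define $\delta>0$ by
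\[
3\delta=\min\bigl\{(1-r\pi)(1-\Lambda/S_\pi),\ 1-r^{k+1}\pi\bigr\}.
\]
Bound the concave function $L\circ\xi$ by its tangent at $\pi$, and use \eqref{eq:gamma} and \eqref{eq:poisson}. For large $N$ this gives
\begin{equation}\label{eq:linear}
\D Y\leq c(p-\pi)-2\delta,\qquad
r^{k+1}p_i-1\leq r^{k+1}(p-\pi)-2\delta.
\end{equation}
Take $\Phi$ from Theorem \ref{thm:drift} with $\epsilon=\delta/\max(c,r^{k+1})$. Fix $N$ large enough for \eqref{eq:drift} and \eqref{eq:linear}. This choice does not depend on the rates. From now on, constants may depend on $N$ but not on the state.

For a constant $A>0$ to be chosen, put
\[
R=(k+1)cY^k+Ar^{k+1}v^k,\qquad V_i=Y^{k+1}+Av^{k+1}+R\Phi.
\]
Let $I$ indicate that the station transmits. Let $J$ count its arrivals in the unit time interval beginning with the slot. These variables are independent, $\E[I]=1/(Wv)$, and
\[
|Y^+-Y|\leq rvI+J,\qquad \max(Y,Y^+)\leq(1+r+J)Y.
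\]
Taylor's theorem and the mean value theorem therefore give
\[
\D Y^{k+1}\leq(k+1)Y^k\D Y+B_1Y^{k-1}v,\qquad
\E|R^+-R|=O(Y^{k-1}),
\]
where $B_1$ does not depend on $A$. As $\Phi$ is bounded,
\[
\D(R\Phi)=R\,\D\Phi+W\E[(R^+-R)\Phi^+]\leq R(\pi-p+\epsilon)+B_2Y^{k-1}.
\]
When these bounds are combined with \eqref{eq:station} and \eqref{eq:linear}, all terms containing $p-\pi$ cancel. We are left with
\[
\D V_i\leq-(k+1)\delta Y^k-A\delta v^k+B_1Y^{k-1}v+B_2Y^{k-1}+A.
\]
Choose $A=(B_1/\delta)^k$. Considering separately the cases $B_1v\leq\delta Y$ and $B_1v>\delta Y$ shows that $B_1Y^{k-1}v\leq\delta Y^k+A\delta v^k$. Consequently
\[
\D V_i\leq-\tfrac{\delta}{2}(q_i+r^{\ell_i})^k+B_3.
\]
After enlarging $B_3$, this also holds when $q_i=0$, since then $Y^+\leq1+J$.

Let $V=\sum_iV_i$ and $f=\sum_i(q_i+r^{\ell_i})^k$. Then $V\geq0$, the sublevel sets of $f$ are finite, and $\D V\leq-\delta f/2+NB_3$. For an irreducible chain, such an inequality implies positive recurrence by Foster's criterion, and it implies $\E[f]\leq2NB_3/\delta$ in stationarity \cite[Theorem 14.3.7]{MT}. Lemma \ref{lem:little} finishes the proof.
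\end{IEEEproof}

\subsection{A necessary condition for finite delay moments}
The next result involves no limit. By the \emph{reduced network} we mean the network with station $1$ removed.

\begin{theorem}\label{thm:necessary}
Let $N\geq M+2$ and let all rates be positive. Suppose that the full and the reduced networks are both positive recurrent. Let $\bar p$ be the stationary probability that at least $M$ stations transmit in a slot of the reduced network. If $\bar p>r^{-(k+1)}$, then $\E[D_1^k]=\infty$.
\end{theorem}
\begin{IEEEproof}
Choose $\rho\in(r^{-(k+1)},\bar p)$, and let $\nu$ be the stationary law of the reduced network. If the other stations have law $\nu$, a transmission by station $1$ collides with probability $\bar p$. Hence there is a finite set $\mathcal A$ of reduced states such that, with probability greater than $\rho$, this transmission collides and leaves the other stations in $\mathcal A$.

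Now suppose that station $1$ is backlogged in stage $\ell$ and the others are in $\mathcal A$. Until its next attempt, the others follow the reduced chain. The number of slots before that attempt is geometric and independent of the reduced chain. That chain is irreducible on all configurations, because $N-1\geq M+1$. Its law at the attempt thus tends to $\nu$ in total variation as $\ell\to\infty$, uniformly over the finite set $\mathcal A$. So there is $\ell_0$ such that, for all $\ell\geq\ell_0$, the next attempt collides and leaves the others in $\mathcal A$ with probability at least $\rho$.

Consider an excursion of the full chain from the empty state. With some probability $c>0$, it visits a state with station $1$ backlogged in stage $\ell_0$ and the others in $\mathcal A$. By the strong Markov property, station $1$ reaches stage $\ell$ during the excursion with probability at least $c\rho^{\ell-\ell_0}$.

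Let $n=\lceil r^\ell\rceil$ and $s=\min(\sigma,\kappa)$. Having reached stage $\ell$, the station stays silent for $2n$ slots and receives at least $\lambda_1sn/2$ packets in the first $sn$ time units, with probability bounded away from zero as $\ell\to\infty$. On this event, $q_1\geq\lambda_1sn/2$ for at least $n$ slots. The expected sum of $q_1^k$ over the excursion is therefore at least a positive constant times $(\rho r^{k+1})^\ell$, for every large $\ell$. It is thus infinite. The cycle formula for the stationary law gives $\E[q_1^k]=\infty$, and Lemma \ref{lem:little} applies.
\end{IEEEproof}

\section{Sustainable Throughput}
\subsection{Throughput at a given collision probability}
The attempt rate of the coupled network need not settle at a constant value. The next lemma gives conditions under which its fluctuations cannot raise the throughput.

\begin{lemma}\label{lem:jensen}
Let $\pi\in(0,1)$ and $c=C(\pi)$, and suppose that $c=S^*$ or $(1-\sigma)c\leq1$. There is a constant $B$, independent of $N$, $W$ and the rates, such that every positive recurrent network satisfies
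\[
\sum_i\lambda_i\leq c+B\bigl(\max(\bar p-\pi,0)+1/W\bigr).
\]
Here $\bar p$ is the stationary probability that at least $M$ stations transmit in a slot.
\end{lemma}
\begin{IEEEproof}
Let $f(p)=(1-p)\xi(p)-cL(\xi(p))$. We claim that $f(p)\leq\mu(p-\pi)$ on $[0,1)$ for some $\mu\geq0$. If $c=S^*$, take $\mu=0$. Otherwise $f$ is concave by Lemma \ref{lem:curve}(d), $f(\pi)\leq0$, and $f$ is positive somewhere to the right of $\pi$. Then $\mu=f'(\pi)>0$ works.

The claim says that the function
\[
\phi(n)=n\one\{n\leq M\}-c\,t(n)-\mu\bigl(\one\{n\geq M\}-\pi\bigr)
\]
has nonpositive mean under every Poisson law. Its values lie in an interval of length at most $M+c+\mu$. Let $X$ be the number of transmitters in a stationary slot. Conditioning on the state and using the Poisson approximation of Section III-A, we obtain $\E[\phi(X)]\leq(M+c+\mu)/W$.

In a positive recurrent network the mean numbers of departures and arrivals per slot agree, so $\E[X\one\{X\leq M\}]=\E[t(X)]\sum_i\lambda_i$. Therefore
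\[
\Bigl(\sum_i\lambda_i-c\Bigr)\E[t(X)]\leq\mu(\bar p-\pi)+\frac{M+c+\mu}{W}.
\]
The lemma follows because $\E[t(X)]\geq\min(\sigma,\kappa)$.
\end{IEEEproof}

\subsection{Maximum sustainable throughput}
We can now prove the main result.

\begin{theorem}\label{thm:capacity}
Let $M\geq1$, $r>1$ and $k\geq1$.

\textup{(a)} For equal slots, $\Lambda_k^*=C_k$. Moreover, if $0<\pi<r^{-(k+1)}$, $\xi(\pi)\leq x^\circ$ and $N/W\to\gamma(\pi)$, then $\Lambda_k(N,W)\to S_\pi$.

\textup{(b)} For general slot lengths, $\Lambda_k^*\geq C_k$ if $\kappa=1$ or $r^{k+1}\geq3$.

\textup{(c)} If $(1-\sigma)C_k\leq1$, which always holds for $M=1$, or if $C_k=S^*$, then $\Lambda_k^*\leq C_k$. More precisely, there is a constant $B$ such that
\begin{equation}\label{eq:converse}
(1-1/N)\,\Lambda_k(N,W)\leq C_k+B/W\qquad\text{for all }N\geq M+2,\ W>1.
\end{equation}

\textup{(d)} For fixed $r$, $k$, $\sigma$ and $\kappa$, we have $\Lambda_k^*=C_k=S^*$ for all sufficiently large $M$. Also $S^*/M\to1$ as $M\to\infty$.
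\end{theorem}
\begin{IEEEproof}
(b) Let $x$ attain the maximum defining $C_k$. If $\kappa=1$, then $L$ is nondecreasing, so $x\leq x^\circ$ by Lemma \ref{lem:curve}(b). If $r^{k+1}\geq3$, then $P(x)\leq1/3$. In either case every $\pi\in(0,P(x))$ is admissible and less than $r^{-(k+1)}$. Theorem \ref{thm:sufficient} gives $\Lambda_k^*\geq S_\pi$. Now let $\pi$ increase to $P(x)$.

(c) Let $\Lambda>0$ be $k$-sustainable, and give every station the rate $\Lambda/N$. The full network is positive recurrent with $\E[D_1^k]<\infty$. The reduced network is also positive recurrent, since the definition allows $\lambda_1=0$. Theorem \ref{thm:necessary} shows that $\bar p\leq r^{-(k+1)}$ in the reduced network. Its total rate is $(1-1/N)\Lambda$, so Lemma \ref{lem:jensen} gives \eqref{eq:converse}. For $M=1$, the hypothesis follows from $C_k\leq M$.

(a) The first assertion follows from (b) and (c). For the second, Theorem \ref{thm:sufficient} gives $\liminf\Lambda_k(N,W)\geq S_\pi$. Suppose that the upper limit exceeds $S_\pi$. Then some fixed $\Lambda\in(S_\pi,(1+\eta)S_\pi]$ is sustainable along a subsequence, with $\eta$ as in Theorem \ref{thm:drift}. Give every station the rate $\Lambda/N$. In stationarity $\E[\D\Phi]=0$, so \eqref{eq:drift}, with $\epsilon$ arbitrary, gives $\limsup\bar p\leq\pi$ for this network. Lemma \ref{lem:jensen} then gives $\Lambda\leq C(\pi)$. But $C(\pi)=S_\pi$ by Lemma \ref{lem:curve}(b), a contradiction.

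(d) By Chebyshev's inequality, $P(M-M^{2/3})\to0$. Since $L\leq1$ and $S\leq M$, this gives $S^*/M\to1$. Let $x$ attain $S^*$, and let $X$ be Poisson with mean $x$. Then
\[
\frac{S^*}{M}\leq\frac{\Pr\{1\leq X\leq M\}}{\Pr\{1\leq X\leq M\}+\kappa\Pr\{X>M\}}
\leq\frac{1}{1+\kappa\Pr\{X>M\}},
\]
so $\Pr\{X>M\}\to0$. Also $\Pr\{X=M\}\leq e^{-M}M^M/M!\to0$. Thus $P(x)<\min(1/3,r^{-(k+1)})$ for large $M$, and $C_k=S^*$. Apply (c), and apply Theorem \ref{thm:sufficient} with $\pi=P(x)$.
\end{IEEEproof}

\begin{remark}
The separation between finite mean delay and finite jitter predicted in \cite{ZLC} does occur in the coupled network. Take equal slots, $M=1$, $r=2$ and equal rates with total load strictly between $C_2\approx0.117$ and $C_1\approx0.216$. Choose $\pi<1/4$ with $S_\pi$ above this load, and let $W=N/\gamma(\pi)$. For large $N$, Theorem \ref{thm:sufficient} gives finite mean delay in the full and the reduced networks. Lemma \ref{lem:jensen} forces $\bar p>1/8$ in the reduced network, so the delay variance is infinite by Theorem \ref{thm:necessary}.
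\end{remark}

\subsection{Super-linear scaling}
We now display the dependence on $M$.

\begin{theorem}\label{thm:scaling}
For equal slots and every $r>1$ and $k\geq1$, the ratio $\Lambda_k^*(M)/M$ is strictly increasing in $M$ and tends to one.
\end{theorem}
\begin{IEEEproof}
The limit is part of Theorem \ref{thm:capacity}(d). For monotonicity we use the inequality
\begin{equation}\label{eq:AS}
d(s):=P_M(Ms)-P_{M+1}((M+1)s)>0,\qquad 0<s\leq1.
\end{equation}
Inequalities of this kind are classical \cite{AS}, and we include a short proof. Differentiation shows that $d'(s)$ has the sign of $1-(1+1/M)^{M+1}se^{-s}$, which is strictly decreasing on $[0,1]$. Since $d(0)=0$, it suffices to check that $d(1)>0$. This follows from
\[
P_{M+1}(M+1)=P_{M+1}(M)+\int_M^{M+1}\frac{e^{-z}z^M}{M!}\,dz
<P_{M+1}(M)+\frac{e^{-M}M^M}{M!}=P_M(M).
\]

By Lemma \ref{lem:curve}(b), $C_k(M)$ is attained at $x=Ms$ for some $s\in(0,1]$. By \eqref{eq:AS}, the point $(M+1)s$ is feasible for $C_k(M+1)$, and
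\[
\frac{C_k(M+1)}{M+1}\geq s\bigl(1-P_{M+1}((M+1)s)\bigr)>s\bigl(1-P_M(Ms)\bigr)=\frac{C_k(M)}{M}.
\]
Theorem \ref{thm:capacity}(a) identifies $C_k$ with $\Lambda_k^*$.
\end{IEEEproof}

\section{Numerical Results}
Table \ref{tab:values} evaluates Theorem \ref{thm:capacity}(a) for binary EB and equal slots. The entries are computed from the formulas and are not simulation results. The last column is the safe bounded-mean-delay throughput of \cite{ZLC} for a fixed window and $N\to\infty$, namely $S_{SBMD}=\min(S_{1/4},S_{1/2})$.

\begin{table}[h]
\caption{Sustainable throughput for $r=2$ and equal slots}\label{tab:values}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$M$ & $\Lambda_1^*/M$ & limiting $N/W$ for $k=1$ & $\Lambda_2^*/M$ & $S_{SBMD}/M$\\
\hline
1 & 0.216 & 0.43 & 0.117 & 0.216\\
2 & 0.360 & 1.44 & 0.267 & 0.360\\
4 & 0.475 & 3.80 & 0.415 & 0.459\\
8 & 0.559 & 8.27 & 0.538 & 0.479\\
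$\to\infty$ & 1 & $\sim M$ & 1 & 0.5\\
\hline
\end{tabular}
\end{table}

For $M=1$ and $M=2$, the optimum of the coupled network equals the safe throughput. For the larger values of $M$ it is higher, by a factor that tends to two. The safe throughput is capped by the saturation throughput at $p_c=1/r$, whereas a window proportional to $N$ moves the saturation point itself to the desired collision probability.

\section{Discussions}
\subsection{Smaller initial windows}
The upper bound \eqref{eq:converse} covers every ratio $N/W$, but its error term vanishes only as $W\to\infty$. The lower bound uses windows whose saturation collision probability is already below $r^{-(k+1)}$. Together they determine $\Lambda_k^*$ in the cases stated in Theorem \ref{thm:capacity}. They do not show that the condition of \cite{ZLC} is sufficient for smaller windows, and we make no such claim for a window that stays fixed as $N$ grows.

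\subsection{Carrier sensing and countdown timers}
Parts (b) and (c) of Theorem \ref{thm:capacity} need not both apply when slot lengths are unequal. In particular, with short idle slots and $M\geq2$, the concavity in Lemma \ref{lem:curve}(d) can fail. By part (d), at most finitely many values of $M$ remain undecided for each choice of the other parameters. Uniform countdown timers are not covered, because Appendix A uses the fact that the stage of a backlogged station determines its attempt probability.

\section{Conclusions}
For memoryless EB with Poisson arrivals and equal slots, we have determined the largest load sustainable with a finite $k$th delay moment, $k\geq1$, as the population and the optimized initial window tend to infinity. The answer is given by the constraint $p_c\leq r^{-(k+1)}$ on the Poisson throughput curve, for every backoff factor and every MPR capability, and it scales super-linearly with $M$. The proof replaces the assumption of a constant collision probability by a drift inequality valid in every state of the network.

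\appendices
\section{Proof of Theorem \ref{thm:drift}}
Write $\gamma=\gamma(\pi)$ and $y=\sqrt\pi$, so that $ry\leq1$. In one slot, $g$ and each $m_\ell$ change by at most $Z/N$, where $Z$ is the number of transmissions and arrivals. We have $\E[Z^2]=O(1)$ and $W/N^2\to0$. By Taylor's theorem, $\D$ therefore obeys the chain rule up to $o(1)$ on any fixed smooth function of $g$ and finitely many $m_\ell$.

We construct $\Phi$ from three functions. The first controls the states with $p\geq y$. The second is a quadratic function of the stage distribution, and the third is linear.

\subsection{States with a high collision probability}
\begin{lemma}\label{lem:high}
There are $\eta>0$ and a smooth function $\chi$ on $[0,1]$ such that, whenever all $\lambda_i\leq(1+\eta)S_\pi/N$,
\[
\D\chi(g)\leq-\eta\,\one\{p\geq y\}+o(1).
\]
\end{lemma}
\begin{IEEEproof}
A backlogged station contributes $r^{-\ell}/N$ to $g$. A collision divides this contribution by $r$, and a success replaces it by at most $1/N$. An empty station $i$ becomes backlogged with probability at most $\lambda_i\bar L$. Hence
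\[
\D g\leq(1+\eta)\frac{S_\pi L(\gamma g)}{\gamma}(1-b)+(1-p)g-(1-p/r)h+o(1).
\]
For $g\geq g_\pi$, Lemma \ref{lem:curve}(c) and \eqref{eq:gamma} give $S_\pi L(\gamma g)/\gamma\leq(1-\pi)g$. In that range,
\begin{equation}\label{eq:Psi}
\D g\leq\Psi+\eta+o(1),\qquad \Psi=(1-y^2)g(1-b)+(1-p)g-(1-p/r)h.
\end{equation}

The triple $(b,g,h)$ lies in the compact set $\mathcal K$ defined by
\[
0\leq h\leq g\leq b\leq1,\qquad g^2\leq bh,\qquad h\geq g-(b-g)/r.
\]
The middle condition is the Cauchy--Schwarz inequality. The last follows from $(1-r^{-\ell})(r^{-1}-r^{-\ell})\geq0$ for integers $\ell\geq0$.

We show that $\Psi<0$ on $\mathcal K\cap\{p\geq y\}$. There $g>g_\pi$, because $y>\pi$. Since $h\leq g$, replacing $p$ by $y$ can only increase $\Psi$. We make this replacement and treat the two cases of admissibility.

\emph{Case (i): $\xi(\pi)\leq x^\circ$.} By Lemma \ref{lem:curve}(a) and (b), $xP'(x)/P(x)\leq(1-\pi)/\pi$ for all $x\geq\xi(\pi)$. Integrating with respect to $\ln x$ from $\xi(\pi)=\gamma g_\pi$ to $\gamma g$ gives
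\[
\ln\frac{g}{g_\pi}\geq\frac{\pi}{1-\pi}\ln\frac{y}{\pi}
=\frac{\pi\ln(1/\pi)}{2(1-\pi)}\geq\frac{\pi}{2}.
\]
Thus $g/g_\pi\geq1+y^2/2$. Using $h\geq g^2/b$ and then the arithmetic--geometric mean inequality,
\begin{align*}
\Psi/g&\leq(1-y)(2+y)-(1-y^2)b-(1-y/r)g/b\\
&\leq(1-y)(2+y)-2\sqrt{(1-ry^2)(1-y/r)\,g/g_\pi}.
\end{align*}
Moreover, $(1-ry^2)(1-y/r)-(1-y)^2(1+y)=y(r-1)(1/r-y)\geq0$. Therefore
\[
\Psi/g\leq(1-y)\Bigl(2+y-2\sqrt{(1+y)(1+y^2/2)}\Bigr)<0.
\]

\emph{Case (ii): $\pi\leq1/3$.} Replace $h$ by its lower bound $g-(b-g)/r$. The resulting upper bound on $\Psi$ is affine in $b\in[g,1]$, so we check the endpoints. At $b=g$ it is
\[
g\bigl[(1-y^2)(1-g)-y(1-1/r)\bigr]<g(r-1)y(y-1/r)\leq0,
\]
because $(1-y^2)(1-g_\pi)=(r-1)y^2$. At $b=1$ it is $-y(1-1/r)g+(1-y/r)(1-g)/r$. This is decreasing in $g$, and at $g=g_\pi$ it equals
\[
\frac{(r-1)y}{r(1-y^2)}\bigl[ry^2-y^2/r+y-1\bigr].
\]
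As $r\leq1/y$, the bracket is at most $2y-y^3-1=-(1-y)(1-y-y^2)$. This is negative for $y^2\leq1/3$.

By compactness, there are $\eta>0$ and $y_0\in(\pi,y)$ such that the function $\Psi$ of \eqref{eq:Psi} is at most $-2\eta$ on $\mathcal K\cap\{p\geq y_0\}$. Choose a smooth $\chi$ with $0\leq\chi'\leq1$, such that $\chi'(g)=0$ when $P(\gamma g)\leq y_0$ and $\chi'(g)=1$ when $P(\gamma g)\geq y$. The chain rule and \eqref{eq:Psi} prove the lemma.
\end{IEEEproof}

\subsection{A quadratic function of the stage distribution}
Fix an integer $K\geq1$. Constants implicit in $O(\cdot)$ below do not depend on $K$, and $o(1)$ refers to $N\to\infty$ with $K$ fixed. With $m^*$ as in \eqref{eq:equilibrium}, put
\[
\Delta_j=\sum_{\ell=j}^K(m_\ell-m_\ell^*)\quad(0\leq j\leq K),\qquad \Delta_{K+1}=0,\qquad u=-\Delta_0.
\]
Then $-r^{-K}\leq u\leq1$ and $\sum_{\ell\leq K}m_\ell=1-u+O(r^{-K})$. Define
\[
a=\frac{1-1/r}{g_\pi},\qquad a_j=a(r\pi)^{1-j},\qquad H_K=\frac12\sum_{j=1}^Ka_j\Delta_j^2.
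\]

\begin{lemma}\label{lem:energy}
For some constant $B_K\geq0$,
\[
\D H_K\leq-(p-\pi)(g-g_\pi)+\pi(1-rp)u+B_K\one\{p\geq y\}+O(Kr^{-K})+o(1).
\]
\end{lemma}
\begin{IEEEproof}
Let $1\leq j\leq K$. A station enters the set of stages $\{j,\dots,K\}$ by colliding in stage $j-1$. It leaves by succeeding, or by colliding in stage $K$. Thus
\[
\D\Delta_j=pr^{1-j}m_{j-1}-(1-p)\sum_{\ell=j}^Kr^{-\ell}m_\ell-pr^{-K}m_K+o(1).
\]
Substitute $m_\ell=m_\ell^*+\Delta_\ell-\Delta_{\ell+1}$ and $r^{-\ell}m_\ell^*=g_\pi(1-\pi)\pi^\ell$. This gives
\begin{equation}\label{eq:four}
\D\Delta_j=g_\pi\pi^{j-1}(p-\pi)+pr^{1-j}(\Delta_{j-1}-\Delta_j)
-(1-p)\sum_{\ell=j}^Kr^{-\ell}(\Delta_\ell-\Delta_{\ell+1})+\zeta+o(1),
\end{equation}
where $\zeta=(1-p)g_\pi\pi^{K+1}-pr^{-K}m_K$. Multiply by $a_j\Delta_j$ and sum over $j$. By the chain rule, $\D H_K=I_1+I_2+I_3+I_4+o(1)$, where the four sums correspond to the four terms of \eqref{eq:four}.

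The weights satisfy $a_jg_\pi\pi^{j-1}=r^{1-j}-r^{-j}$. Hence
\[
I_1=(p-\pi)\sum_{\ell=0}^K(1-r^{-\ell})(m_\ell-m_\ell^*)=-(p-\pi)(g-g_\pi+u)+O(r^{-K}).
\]

Let $\theta=1/(ry)\geq1$, $z_j=\theta^{j-1}\Delta_j$ and $|z|^2=\sum_{j=1}^Kz_j^2$. We have $a_jr^{1-j}=a\theta^{2(j-1)}$. Using $\sum_{j=2}^Kz_jz_{j-1}\leq|z|^2-z_1^2/2$ and $-uz_1-\theta z_1^2/2\leq u^2/(2\theta)$, we obtain
\[
I_2=pa\Bigl[-uz_1+\theta\sum_{j=2}^Kz_jz_{j-1}-|z|^2\Bigr]
\leq pa(\theta-1)|z|^2+\frac{a}{2\theta}\,pu^2.
\]

Summation by parts gives
\[
\sum_{\ell=j}^Kr^{-\ell}(\Delta_\ell-\Delta_{\ell+1})=r^{-j}\Delta_j-(r-1)\sum_{\ell=j+1}^Kr^{-\ell}\Delta_\ell.
\]
Since $1/(r\theta)=y$ and $\sum_jz_jz_{j+d}\leq|z|^2$ for every $d\geq1$, it follows that
\[
I_3=-(1-p)\frac ar\Bigl[|z|^2-(r-1)\sum_{1\leq j<\ell\leq K}y^{\ell-j}z_jz_\ell\Bigr]
\leq-(1-p)\frac{a(1-ry)}{r(1-y)}|z|^2.
\]
Adding the last two bounds,
\begin{equation}\label{eq:dissipation}
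I_2+I_3\leq\frac{a(1-ry)}{ry(1-y)}(p-y)|z|^2+\frac{a}{2\theta}\,pu^2.
\end{equation}
The first term is at most $B_K\one\{p\geq y\}$, since $|\Delta_j|\leq1$. For the second, use $(r-1)y\leq1-y\leq1-r\pi$ to get
\[
\frac{a}{2\theta}=\frac{(r-1)y(1-y^2)}{2(1-r\pi)}\leq\frac{(1-y)^2}{1-r\pi}\leq1-r\pi.
\]
Also $u^2\leq u+2r^{-K}$. The second term of \eqref{eq:dissipation} is thus at most $(1-r\pi)pu+O(r^{-K})$.

Finally, $-(r\pi)^j\leq\Delta_j\leq1$, so
\[
I_4\leq\pi^{K+1}\sum_{j=1}^Ka_j+r^{-K}\sum_{j=1}^Ka_j(r\pi)^j=O(Kr^{-K}).
\]
The lemma follows from the identity $-(p-\pi)+(1-r\pi)p=\pi(1-rp)$.
\end{IEEEproof}

\subsection{Construction of $\Phi$}
The term containing $u$ in Lemma \ref{lem:energy} comes from stations that are empty or above stage $K$. We remove it with the linear function $U_K=\sum_{\ell=0}^K(r^\ell-1)m_\ell$, whose drift is
\[
\D U_K=(rp-1)\sum_{\ell=0}^Km_\ell+(1-p)\sum_{\ell=0}^Kr^{-\ell}m_\ell-p(r-r^{-K})m_K+o(1).
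\]
As $r\pi\leq1$, this gives
\[
-\pi\D U_K\leq\pi(1-rp)(1-u)-\pi(1-p)g+m_K+O(r^{-K})+o(1).
\]
Together with Lemma \ref{lem:energy},
\begin{equation}\label{eq:combined}
\D(H_K-\pi U_K)\leq F+m_K+B_K\one\{p\geq y\}+O(Kr^{-K})+o(1),
\end{equation}
where, using $1-r\pi=(1-\pi)g_\pi$,
\begin{align*}
F&=-(p-\pi)(g-g_\pi)+\pi(1-rp)-\pi(1-p)g\\
&=-(1-\pi)(pg-\pi g_\pi)+(g_\pi-r\pi)(p-\pi).
\end{align*}
By Lemma \ref{lem:curve}(a), $pg=p\,\xi(p)/\gamma$ is a convex function of $p$. Its tangent at $\pi$ gives
\[
pg-\pi g_\pi\geq\bigl(g_\pi+\pi\xi'(\pi)/\gamma\bigr)(p-\pi).
\]
Consequently
\[
F\leq-\beta(p-\pi),\qquad \beta=\pi(r-g_\pi)+\pi(1-\pi)\xi'(\pi)/\gamma>0.
\]

The term $m_K$ need not be small for a given $K$, but $\sum_Km_K\leq1$. We therefore average \eqref{eq:combined} over $K=n+1,\dots,2n$. Let $B$ be the largest $B_K$ in this range, and set
\[
\Phi=\frac1\beta\Bigl[\frac1n\sum_{K=n+1}^{2n}(H_K-\pi U_K)+\frac B\eta\,\chi(g)\Bigr]+\text{const}.
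\]
This function is bounded, and we choose the constant to make it nonnegative. By Lemma \ref{lem:high}, the terms containing $\one\{p\geq y\}$ have a nonpositive sum. Hence
\[
\D\Phi\leq\pi-p+O(1/n+nr^{-n})+o(1).
\]
Choose $n$ so that the first error is at most $\epsilon/2$, and then take $N$ large enough that the second is at most $\epsilon/2$. This proves \eqref{eq:drift}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:curve}}
We use $P'(x)=e^{-x}x^{M-1}/(M-1)!$, and write $x=\xi(p)$ when differentiating in $p$.

(a) We have
\[
\frac{P(x)}{xP'(x)}=\int_0^1e^{x(1-s)}s^{M-1}\,ds,
\]
which is increasing in $x$. The derivative of $p\,\xi(p)$ is $x+P(x)/P'(x)$, which is therefore increasing too.

(b) We have
\begin{equation}\label{eq:hazard}
\frac{1-P(x)}{P'(x)}=\sum_{j=0}^{M-1}\frac{(M-1)!}{j!}\,x^{j+1-M}.
\end{equation}
The right side is nonincreasing and at least one. At $x=M$, each of its $M$ terms is at most one. It thus equals $x$ at a unique point $x^\circ\in(0,M]$.

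(c) The bound $S\leq M$ follows from $L(x)\geq\Pr\{1\leq X\leq M\}$. Next,
\[
\frac{L(x)}{x}=\frac{\sigma e^{-x}}{x}+\E\Bigl[\frac{t(X+1)}{X+1}\Bigr].
\]
Both terms are nonincreasing in $x$, since $t(n)/n$ decreases for $n\geq1$. Finally, $L'(x)=(1-\sigma)e^{-x}-(1-\kappa)\Pr\{X=M\}$, so
\begin{equation}\label{eq:Lprime}
(L\circ\xi)'(p)=(1-\sigma)(M-1)!\,x^{1-M}-(1-\kappa)\frac xM.
\end{equation}
This is nonincreasing and at least $-x/M$.

(d) By \eqref{eq:hazard} and \eqref{eq:Lprime}, the derivative of $(1-p)\xi(p)-cL(\xi(p))$ is
\[
\bigl(1-c(1-\sigma)\bigr)(M-1)!\,x^{1-M}+\sum_{j=1}^{M-1}\frac{(M-1)!}{j!}\,x^{j+1-M}
-\Bigl(1-\frac{c(1-\kappa)}{M}\Bigr)x.
\]
Under the stated conditions on $c$, every term is nonincreasing in $x$. \hfill$\blacksquare$

\end{document}
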